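# Sub-Logarithmic Bounds on Compressive FLD with Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compressive Fisher Linear Discriminant (FLD) is known to separate $m$ Gaussian classes with $O(\log m)$ random projections, provided this number stays within a multiple of the effective rank of the covariance. We ask what happens when a trace-class covariance is held fixed and the number of classes grows. We show that $\log m$ is then never the right order: $o(\log m)$ projections already attain the worst-case error of the uncompressed classifier. The error has a sharp threshold, located by the elementary symmetric functions of the eigenvalues, and we obtain its limiting profile when the eigenvalues decay fast enough. We also show that designing the projection with full knowledge of the covariance saves at most a factor of two in dimension, and that this factor is attained.

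**Keywords:** Random Projections, Functional Data, Multi-class Classification, Sharp Thresholds

## 1 Introduction and problem setting

Guarantees for learning after a random projection usually contain a logarithm. Those that rest on preserving all distances require a dimension logarithmic in the number of points [1], and for distance preservation this is unavoidable [9, 11]. For Gaussian classes the number of points can be replaced by the number of classes $m$ [5, 6], and the same order appears when convex classes are to be kept disjoint [2].

Kabán and Durrant [10] carried the $O(\log m)$ guarantee for compressive FLD over to Hilbert space. They assume that the covariance $\Sigma$ has finite trace, and that the projection dimension $k$ is at most a multiple of the effective rank $Tr(\Sigma)/\lambda_{\max}(\Sigma)$. For a fixed $\Sigma$ the second condition limits the number of classes. Indeed, for equidistant means their bound exceeds one once $m$ is large, whatever $k$ is. This leaves a basic question about their model. For a fixed covariance and a fixed separation of the means, how many projections do $m$ classes need?

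We answer this for every trace-class covariance. To first order, $k$ projections accommodate $m$ classes up to
$$\log m\sim\frac12\sum_{j=0}^{k-1}\log\frac1{T_j},$$
where $T_j$ is the trace left after removing the $j$ largest eigenvalues. Since $T_j\to0$, we always have $k=o(\log m)$. Brownian noise requires about $2\log m/\log\log m$ projections, and geometrically decaying eigenvalues require order $\sqrt{\log m}$. The Gaussian projection achieves these rates without being told $\Sigma$, and a projection that is told $\Sigma$ can at best halve them.

Besides [10], the closest results we know are those of Reboredo et al. [13], who count the measurements needed for low-rank Gaussian classes in the limit of vanishing noise. Here the covariance has infinite rank and nothing is sent to zero. Our lower bounds use Shannon's volume and random coding arguments [14]. Other classical ingredients are credited where they are used.

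### 1.1 Problem setting

The data space is $\ell_2$, with basis $u_1,u_2,\dots$ consisting of eigenvectors of $\Sigma$. The eigenvalues are $\lambda_1\ge\lambda_2\ge\dots>0$. We put $T_j=\sum_{i>j}\lambda_i$, so that $T_0=Tr(\Sigma)<\infty$. A query point from class $y$ is $x=\mu_y+z$ with $z\sim\mathcal N(0,\Sigma)$. The means $\mu_0,\dots,\mu_{m-1}$ are *$\Delta$-separated*, that is, $\|\mu_i-\mu_j\|\ge\Delta$ for $i\ne j$.

A *random linear map* is a random $k\times\infty$ matrix $A$, independent of the query and with linearly independent rows, such that for each $x\in\ell_2$ the series defining $Ax$ converge almost surely. The main example is the matrix $R$ with i.i.d. $\mathcal N(0,1)$ entries. Write
$$W=A\Sigma A^T,\qquad |v|_A=\|W^{-1/2}Av\|.$$
Compressive FLD returns the class that minimises $|x-\mu_j|_A$. We study it with the true parameters, which is the large-sample form considered in [10].

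Let $P_k(m)$ be the supremum of its error probability under $A=R$, over all $\Delta$-separated means and all class priors. The probability is over both $R$ and the query. Since the priors are arbitrary, as in [10], this is the supremum of the error on class 0. We call $v_j=\mu_j-\mu_0$ the *competitors*, and say that $j$ *wins* if $|v_j-z|_A\le|z|_A$. Ties have probability zero.

**Geometry of the decision.** Let $\mathcal E=\{\Sigma^{1/2}h:\|h\|\le1\}$, a compact ellipsoid. The shortest solution of $A\Sigma^{1/2}h=Av$ is $h_A(v)=\Sigma^{1/2}A^TW^{-1}Av$, and its norm is $|v|_A$. Hence
$$|v|_A\le t\iff A\text{ annihilates a point of }v+t\mathcal E.\tag{1}$$
The vector $\zeta=W^{-1/2}Az$ is standard normal in $\mathbb R^k$ and independent of $A$. The triangle inequality and Gaussian concentration give
$$j\text{ wins}\ \Rightarrow\ |v_j|_A\le2\|\zeta\|,\qquad\Pr[\|\zeta\|>2\sqrt k]\le e^{-k/2}.\tag{2}$$

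For a finite family $h=(h_j)$ in $\ell_2$ and a standard Gaussian sequence $G$, define
$$Q(h)=\Pr\big[\langle h_j,G\rangle\ge\|h_j\|^2/2\text{ for some }j\big].$$
The vectors $h_A(v_j)$ and $W^{-1/2}Av_j$ have the same Gram matrix. So, given $A$, the probability that some $j\in J$ wins is $Q((h_A(v_j))_{j\in J})$. For a single competitor it is $\Phi(-|v_j|_A/2)$.

Finally, let $P_\infty=P_\infty(\Delta)$ be the supremum of $Q(h)$ over the finite families for which $0,\Sigma^{1/2}h_1,\Sigma^{1/2}h_2,\dots$ are $\Delta$-separated. By the Cameron–Martin theorem, this is the worst-case error of *uncompressed* FLD with any number of classes.

## 2 Some bounds for a finite number of classes

Let $\sigma_k=\sigma_k(\Sigma)=\sum_{i_1<\dots<i_k}\lambda_{i_1}\cdots\lambda_{i_k}$, with $\sigma_0=1$. The number of classes that fit into $k$ projections will turn out to be governed by
$$M_k=\Big(\frac{\Delta^2}{2k}\Big)^{k/2}\sigma_k^{-1/2},\qquad L_k=\log M_k.\tag{3}$$
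We write $\rho=\Delta/\sqrt2$, and $\omega_k$ for the volume of the unit ball of $\mathbb R^k$. We also use $H(t)=\log\det(I+t^2\Sigma)$. It satisfies $H(t)\le t^2T_0$, and $H(Ct)\le C^2H(t)$ for $C\ge1$. By dominated convergence, $H(t)=o(t^2)$ as $t\to\infty$.

### 2.1 The spectral quantities

The first lemma uses the convexity argument familiar from Gaussian estimators of mixed discriminants [3].

**Lemma 1.** *Let $W=R\Sigma R^T$. Then $E\det W=k!\sigma_k$ and $E(\det W)^{-1/4}\le9^{k/4}(k!\sigma_k)^{-1/4}$. Moreover, $\log\det W\ge\log(k!\sigma_k)-O_P(\log k)$ as $k\to\infty$.*

*Proof.* By the Cauchy–Binet formula, $\det W/\sigma_k$ is a convex combination of squared $k\times k$ minors of $R$. Each of these is distributed as a product of independent variables $\chi_1^2\cdots\chi_k^2$. This gives the mean. By Jensen's inequality it also gives
$$E\Big(\frac{\det W}{k!\sigma_k}\Big)^{-1/4}\le\prod_{j=1}^kc_j,\qquad c_j=E(\chi_j^2/j)^{-1/4}=\frac{(j/2)^{1/4}\,\Gamma(j/2-1/4)}{\Gamma(j/2)}.$$
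Jensen's inequality again gives $c_j\le c_1<\sqrt3$. Also $c_j=1+O(1/j)$, so the product is at most polynomial in $k$. Markov's inequality yields the last claim. □

**Lemma 2.** *As $k\to\infty$, we have $L_{k+1}-L_k\to\infty$ and $L_k\sim\frac12\sum_{j<k}\log(1/T_j)$.*

*Proof.* Put $b_j=(j+1)\sigma_{j+1}/\sigma_j$. For $0\le l\le j$,
$$T_j\le b_j\le\frac{j+1}{j+1-l}\,T_l.\tag{4}$$
The left inequality holds because the eigenvalues outside any set of $j$ indices sum to at least $T_j$. The right one, known from volume sampling [7], holds because a set of $j+1$ indices has at least $j+1-l$ members above $l$. In particular $b_j\le2T_{\lfloor j/2\rfloor}\to0$. The first claim now follows from
$$L_{k+1}-L_k=\tfrac12\log(\rho^2/b_k)-\tfrac k2\log(1+1/k).\tag{5}$$

Let $\alpha_j=\log(T_0/T_j)$ and $S_k=\sum_{j<k}\alpha_j$, so that $S_k/k\to\infty$. By (5), $2L_k=\sum_{j<k}\log(T_0/b_j)+O(k)$, which is at most $S_k+O(k)$.

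For the reverse bound fix an integer $n$, and apply (4) with $j=k-1-i$ and $l=\max(0,j-\lfloor i/n\rfloor)$. The factor in (4) is at most $nk/(i+1)$, and the logarithms of these factors sum to at most $k\log(en)$. The values $\alpha_l$ run through the decreasing sequence $\alpha_{k-1},\alpha_{k-2},\dots$, omitting every $(n+1)$-th term. Thus $2L_k\ge\frac n{n+1}S_k-O_n(k)$. Since $n$ is arbitrary, $2L_k\sim S_k$. □

### 2.2 Ellipsoids and the random kernel

In view of (1), we need the probability that $R$ annihilates a point of a convex set. This is the eclipse event of [2]. We need a bound that decays faster than exponentially in $k$, and we obtain it from the mean volume of $R\mathcal E$. That mean is a multiple of an intrinsic volume of $\mathcal E$ [16]. The decay of intrinsic volumes was studied by Chevet [4].

**Lemma 3.** *Let $K\subset v+t\mathcal E$ be closed and convex, at distance $d>0$ from the origin. Then*
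$$\Pr[0\in RK]\le(t/d)^k\sqrt{\sigma_k}.$$

*Proof.* Let $du$, with $\|u\|=1$, be the point of $K$ nearest the origin. Then $\langle u,x\rangle\ge d$ on $K$. Let $P$ be the orthogonal projection onto $u^\perp$. If $Rx=0$ for some $x\in K$, then $-\langle u,x\rangle Ru\in RPK$. The set $RPK$ is convex and contains $RP(du)=0$. Therefore
$$-dRu\in RPK\subset RPv+tRP\mathcal E.$$
The vector $dRu$ is independent of $RP$ and has density at most $(2\pi d^2)^{-k/2}$. The set on the right has volume $\omega_kt^k\det(RP\Sigma PR^T)^{1/2}$. The eigenvalues of $P\Sigma P$ are dominated by those of $\Sigma$, so by the first identity of Lemma 1 the mean of this volume is at most $\omega_kt^k\sqrt{k!\sigma_k}$. Finally, the duplication formula gives
$$(2\pi)^{-k/2}\omega_k\sqrt{k!}=\frac{\sqrt{k!}}{2^{k/2}\Gamma(k/2+1)}\le1.\qquad\square$$

Lemma 3 says nothing about competitors that lie inside the ellipsoid. The next lemma shows that few can lie in or near it. Part a) is the usual volumetric bound, and part b) is due to Rankin [12].

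**Lemma 4.** *a) The set $t\mathcal E$ is covered by at most $N(t/\epsilon)$ closed balls of radius $\epsilon$, where*
$$N(x)=\prod_{j:\,2x\sqrt{\lambda_j}>1}6x\sqrt{\lambda_j}\le e^{2H(2x)}.$$
*b) A ball of radius $r<\rho$ contains at most $\rho^2/(\rho^2-r^2)$ points of a $\Delta$-separated set.*

*c) At most $2N(4t/\Delta)$ points of a $\Delta$-separated set lie within $\Delta/4$ of $t\mathcal E$.*

*Proof.* Deleting the coordinates with $t\sqrt{\lambda_j}\le\epsilon/2$ moves points of $t\mathcal E$ by at most $\epsilon/2$. In the remaining finite-dimensional ellipsoid $F$, take a maximal $\epsilon/2$-separated set. The open balls of radius $\epsilon/4$ around its points are disjoint and lie in $\frac32F$. Comparing volumes gives the product. The inequality $3y\le(1+y^2)^2$ for $y>1$ gives the bound by $H$.

For $n$ separated points in a ball of radius $r$ we have $n(n-1)\Delta^2\le\sum_{i,j}\|x_i-x_j\|^2\le2n^2r^2$, which gives b). Part c) follows with $\epsilon=\Delta/4$ and $r=\Delta/2$. □

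### 2.3 Upper and lower bounds for every $k$ and $m$

**Theorem 1.** *a) If $\Delta^2\ge2048\,Tr(\Sigma)$, then*
$$P_k(m)\le12^k\frac m{M_k}+e^{-k/2}+2\exp\Big(-\frac{\Delta^2}{32\lambda_1}\Big).$$
*b) If the classes are equiprobable and their means lie in a ball of radius $D$, then any classifier based on $R$ and $Rx$ is correct with probability at most*
$$\Big[\Big(\frac{47D}\Delta\Big)^k\frac{M_k}m\Big]^{1/2}+e^{-k/2}+\frac{Tr(\Sigma)}{D^2}.$$

Since $\sigma_k\le T_0^k/k!$, part a) already gives $k=O(\log m)$, with no upper restriction on $k$. Its last term does not depend on $m$.

*Proof.* a) Let $\tau_j$ be the least $t$ with $\mathrm{dist}(v_j,t\mathcal E)\le\Delta/4$. Then $\tau_j\ge\tau:=3\Delta/(4\sqrt{\lambda_1})$. By (1) and Lemma 3,
$$\Pr\big[|v_j|_R\le\min(\tau_j,4\sqrt k)\big]\le(16\sqrt k/\Delta)^k\sqrt{\sigma_k}\le12^k/M_k.$$
Fix an $R$ for which none of these events occurs. By (2), the error is then at most $e^{-k/2}+\frac12\sum_je^{-\tau_j^2/8}$. By Lemma 4, the number of $j$ with $\tau_j\le t$ is at most $2\exp(128t^2T_0/\Delta^2)\le2e^{t^2/16}$. Hence
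$$\frac12\sum_je^{-\tau_j^2/8}\le\int_\tau^\infty\frac t4e^{-t^2/16}\,dt=2e^{-\tau^2/16},$$
which proves a).

b) Suppose $m$ equiprobable classes in $\mathbb R^k$ have densities at most $p$, and let $B$ be a ball of radius $r\sqrt k$. Decision regions are disjoint, so
$$\Pr[\text{correct, and the observation lies in }B]\le\frac{p\,\mathrm{vol}(B)}m\le\frac{p(2\pi er^2)^{k/2}}m.\tag{6}$$
Centre the ball containing the means at the origin. Outside an event of probability at most $T_0/D^2+e^{-k/2}$, we have $\|x\|\le2D$ and $\|Rx\|\le4D\sqrt k$. Given $R$, the bound (6) with $r=4D$ is $(16eD^2)^{k/2}/(m\sqrt{\det W})$. A probability bounded by this quantity is also bounded by its square root. Take expectations using Lemma 1, and use $k!\sigma_k\ge(\Delta^2/2e)^kM_k^{-2}$ and $288e^2<47^2$. □

## 3 Main results: A sharp threshold for compressive functional FLD

From now on $\Sigma$ and $\Delta>0$ are fixed, and implied constants may depend on them. The separation need not be large.

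**Theorem 2.** *We have $P_\infty<1$. Let $k,m\to\infty$.*

*a) For every fixed $\eta>0$,*
$$P_k(m)\to P_\infty\ \text{ if }m\le e^{-\eta k}M_k,\qquad P_k(m)\to1\ \text{ if }m\ge e^{\eta k}M_k.$$
*b) If $\lambda_j=o(j^{-2})$ and $(\log m-L_k)/\sqrt{k/2}\to x\in[-\infty,\infty]$, then*
$$P_k(m)\to P_\infty+(1-P_\infty)\Phi(x).$$
*Also, $P_k(m)\to1$ if $k$ is fixed and $m\to\infty$.*

Thus below the threshold compression adds nothing to the worst-case error, and above it the classifier fails completely. The variance $k/2$ in part b) is the one known for infinite constellations in white noise [8]. The proof is in Section 3.3.

### 3.1 The number of projections required

Fix a target error $\delta\in(P_\infty,1)$, and put
$$k^*(m)=\min\{k:P_k(m)\le\delta\},\qquad k_0(m)=\min\{k:M_k\ge m\}.$$

**Corollary 1.** *As $m\to\infty$,*
$$k^*(m)\sim k_0(m)=o(\log m).$$
*Moreover, fix $\epsilon>0$ and a ball in $\ell_2$. For any $m$ equiprobable classes with means in that ball, every classifier using at most $(1-\epsilon)k_0(m)$ Gaussian projections has error tending to one.*

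*Proof.* We have $L_{k_0-1}<\log m\le L_{k_0}$, and the increments of $L_k$ tend to infinity. Hence $k_0=o(\log m)$. For the same reason, $(L_k-\log m)/k$ tends to $+\infty$ when $k=\lceil(1+\epsilon)k_0\rceil$, and to $-\infty$ uniformly over $k\le(1-\epsilon)k_0$. Theorem 2 now gives $k^*\sim k_0$.

For the last claim we may take $k=\lfloor(1-\epsilon)k_0\rfloor$, since extra rows can only help the best classifier. Apply Theorem 1 b) with $D$ fixed and arbitrarily large. □

So the worst-case dimension is also needed by every bounded configuration of means.

**Examples.** Lemma 2 gives the following rates.

| Eigenvalues | Asymptotic value of $k^*(m)$ |
|---|---|
| $\lambda_j\asymp j^{-\alpha}$, $\alpha>1$ | $\dfrac2{\alpha-1}\cdot\dfrac{\log m}{\log\log m}$ |
| $\lambda_j=e^{-aj^\beta}$, $a,\beta>0$ | $\Big(\dfrac{2(\beta+1)}a\log m\Big)^{1/(\beta+1)}$ |

For Brownian motion in $L^2[0,1]$ we have $\det(I+x\Sigma)=\cosh\sqrt x$. Therefore $\sigma_k=1/(2k)!$, and the threshold is at $\log m=\frac k2\log(2k\Delta^2/e^2)+o(k)$.

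Every positive, strictly decreasing, convex null sequence is a sequence of tail traces, so $T_j$ can decay as slowly or as quickly as we please. The rates are unaffected by increasing $\lambda_1$, although this brings the effective rank arbitrarily close to one. Hence the effective rank does not determine the order of $k^*(m)$.

### 3.2 The value of knowing the covariance

One might estimate $\Sigma$ in advance and tailor the projection to it, for instance by principal components or by whitening. Let $k^\Sigma(m)$ be the least $k$ for which some random linear map with $k$ rows has worst-case FLD error at most $\delta$. Its law may depend on $\Sigma,\Delta,m$ and $\delta$, but not on the means. Clearly $k^\Sigma\le k^*$.

**Theorem 3.** *a) For every $\Sigma$, $\ \limsup_{m\to\infty}k^*(m)/k^\Sigma(m)\le2$.*

*b) If $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, the ratio tends to $1$.*

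*c) If $\lambda_j=e^{-aj}$ with $a>0$, the ratio tends to $2$.*

The lower bounds on $k^\Sigma$, proved in Section 3.4, hold even with equal priors and an arbitrary classifier.

### 3.3 Proof of Theorem 2

We begin with two lemmas on the error floor.

**Lemma 5.** *$P_\infty(\Delta)<1$, and $P_\infty(\Delta')\to P_\infty(\Delta)$ as $\Delta'\uparrow\Delta$.*

*Proof.* Consider the families admitted in the definition of $P_\infty(\Delta')$, for $\Delta'\ge\Delta/2$. By Lemma 4, the number of $h_j$ with $\|h_j\|\le t$ is at most $2N(8t/\Delta)=e^{o(t^2)}$. So the sums $\sum_j\Phi(-\|h_j\|/2)$ are uniformly bounded and have uniformly small tails. Also $\|h_j\|\ge\Delta'/\sqrt{\lambda_1}$.

Šidák's inequality [15] states that $\Pr[|Y_j|<a_j\text{ for all }j]\ge\prod_j\Pr[|Y_j|<a_j]$ for a centred Gaussian vector $Y$. It gives $1-Q(h)\ge\prod_j(1-2\Phi(-\|h_j\|/2))$, which is bounded away from zero.

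For any $\eta>0$, the uniform tail bound lets us discard all but $n=n(\eta)$ members of the family while changing $Q$ by at most $\eta$. Multiplying the remaining members by $\Delta/\Delta'$ restores separation $\Delta$. This changes $Q$ by at most the total variation distance between $\mathcal N(0,I_n)$ and $\mathcal N(0,(\Delta'/\Delta)^2I_n)$, which tends to zero. □

The next lemma says that exponentially many competitors do no more harm after compression than they could do before it.

**Lemma 6.** *Fix $c>0$. Let $A$ have $k$ rows, of which $k'\ge ck$ form a standard Gaussian matrix $R$. Let $J$ be a non-random set of at most $e^k$ competitors. Then, as $k\to\infty$ and uniformly over the means,*
$$\Pr[\text{some }j\in J\text{ wins}]\le P_\infty+o(1).$$

*Proof.* Fix a small $\epsilon>0$ and let $t=4\sqrt k$. Cover each set $v_j+t\mathcal E$ by $e^{o(k)}$ balls of radius $\epsilon/4$. A ball containing a point of norm above $\epsilon$ is at distance at least $\epsilon/2$ from the origin. Apply Lemma 3 to the intersection of each such ball with $v_j+t\mathcal E$. The sum of the resulting bounds is at most
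$$e^{k+o(k)}(2t/\epsilon)^{k'}\sqrt{\sigma_{k'}}=e^{O(k)}/M_{k'},$$
which tends to zero by Lemma 2. So with probability $1-o(1)$, for all $j\in J$, every point of $v_j+t\mathcal E$ annihilated by $R$ has norm at most $\epsilon$.

Fix such an $A$ and put $h_j=h_A(v_j)$. By (2), we may ignore those $j$ with $\|h_j\|>t$ at a cost of $e^{-k/2}$. For the others, the point $v_j-\Sigma^{1/2}h_j$ lies in $v_j+t\mathcal E$ and is annihilated by $A$, so it has norm at most $\epsilon$. The points $\Sigma^{1/2}h_j$ together with $0$ are therefore $(\Delta-2\epsilon)$-separated, and $Q(h)\le P_\infty(\Delta-2\epsilon)$. Let $\epsilon\to0$ and use Lemma 5. □

We now prove the theorem in five steps.

*Step 1 [Choice of scales].* Since $H(t)=o(t^2)$, we can choose $\epsilon_k\to0$ with $\epsilon_k\ge1/k$ and $H(\sqrt k/\epsilon_k)=o(k)$. Put
$$w_k=k\epsilon_k+H(\sqrt k)+\log k,$$
and choose $\gamma_k=o(k)$ with $w_k=o(\gamma_k)$.

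If $\lambda_j=o(j^{-2})$, then $H(t)=o(t)$, because $\sum_j\log(1+y^2/j^2)\le\pi y$. In that case we can arrange $\epsilon_k=o(k^{-1/2})$ and $\gamma_k=o(\sqrt k)$.

Let $X_k=(\|\zeta\|^2-k)/2$. We shall prove, as $k,m\to\infty$, that
$$1-P_k(m)\ge(1-P_\infty)\Pr[X_k\le L_k-\log m-\gamma_k]-o(1),\tag{7}$$
$$1-P_k(m)\le(1-P_\infty)\Pr[X_k\le L_k-\log m+\gamma_k]+o(1).\tag{8}$$
Parts a) and b) follow, since $X_k/\sqrt{k/2}$ is asymptotically standard normal.

*Step 2 [Upper bound on the error].* Call $j$ *near* if $\mathrm{dist}(v_j,3\sqrt k\,\mathcal E)\le\rho-2\epsilon_k$, and *far* otherwise. By Lemma 4 there are at most $N(3\sqrt k/\epsilon_k)\rho/\epsilon_k=e^{o(k)}$ near competitors. Lemma 6 applies to them.

Next, $\sum_j\min(1,k\lambda_j/\epsilon_k^2)\le2H(\sqrt k/\epsilon_k)=o(k)$. So there are $o(k)$ eigenvalues above $\epsilon_k^2/k$, and the rest sum to $o(\epsilon_k^2)$. Splitting $z$ accordingly and using Markov's inequality, we find that
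$$\mathrm{dist}(z,\sqrt k\,\mathcal E)\le\epsilon_k\quad\text{with probability }1-o(1).\tag{9}$$

Put $t^2=\min\{4k,\ k+2(L_k-\log m-\gamma_k)\}$. We may assume this is positive, as otherwise (7) is trivial. If a far $j$ wins while $\|\zeta\|\le t$, then $R$ annihilates a point of $v_j-z+t\mathcal E$. Under (9), this set is at distance at least $\rho-3\epsilon_k$ from the origin. Conditionally on such a $z$, Lemma 3 bounds the probability that this happens for some far $j$ by
$$m\Big(\frac t{\rho-3\epsilon_k}\Big)^k\sqrt{\sigma_k}=\frac m{M_k}\Big(\frac{t^2}k\Big)^{k/2}e^{O(k\epsilon_k)}\le e^{-\gamma_k+O(w_k)}\to0.$$
Here we used $(t^2/k)^{k/2}\le e^{(t^2-k)/2}$.

The classifier is therefore correct with probability at least
$$\Pr[\text{no near competitor wins, and }\|\zeta\|\le t]-o(1).$$
Given $R$ and the direction of $\zeta$, both events are decreasing in $\|\zeta\|$, so they are positively correlated. The second is independent of $R$ and of that direction. Lemma 6 and (2) now give (7).

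*Step 3 [A hard configuration].* Fix $\eta>0$ and an admissible family $h_1,\dots,h_n$ with $Q(h)\ge P_\infty-\eta$. Take $v_j=\Sigma^{1/2}h_j$ for $j\le n$. Let $v=Du_1$ with $D=\Delta+\max_j\|v_j\|$, and add the $m'=m-n-1$ competitors
$$v+\rho u_{b+i},\qquad i=1,\dots,m',$$
where $b\ge1$. These form a regular simplex of side $\Delta$, displaced along the leading eigenvector. The whole configuration is $\Delta$-separated. The displacement costs little in Mahalanobis distance, since $|v|_R\le D/\sqrt{\lambda_1}$.

Let $b\to\infty$ with $k$ and $m$ fixed. The contribution of the columns $Ru_{b+i}$ to $W$, $Rz$, $Rv$ and $Rv_1,\dots,Rv_n$ tends to zero in probability. In the limiting law these columns are thus standard normal vectors, independent of each other and of those quantities. A strict win is an open condition, so the portmanteau theorem gives
$$1-P_k(m)\le E\big[\mathbf 1\{\text{no }j\le n\text{ wins}\}(1-q)^{m'}\big].\tag{10}$$
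Here, with $g\sim\mathcal N(0,I_k)$ and $\xi=\zeta-W^{-1/2}Rv$,
$$q=\Pr\nolimits_g\big[\|\rho W^{-1/2}g-\xi\|<\|\zeta\|\big].$$
Since $q>0$ almost surely, (10) proves the assertion for fixed $k$.

*Step 4 [Gaussian measure of an ellipsoid].* We claim that
$$\log q\ge X_k-L_k-O_P(w_k).\tag{11}$$
Work in an eigenbasis of $W/\rho^2$, with eigenvalues $\theta_i$, and let $U=\sum_i\log(1+\theta_i)$. Expanding in principal minors and using Lemma 1,
$$Ee^U=\sum_{j=0}^k\binom kj\frac{j!\,\sigma_j}{\rho^{2j}}\le e^{H(\sqrt k/\rho)}.$$
Hence $U=O_P(w_k)$. Given $R$, the vector $\xi$ is standard normal with a bounded shift. As $\min(1,\theta)\le2\log(1+\theta)$, it follows that
$$\sum_i\min(1,\theta_i)(1+\xi_i^2)=O_P(w_k).\tag{12}$$

Let $I=\{i:\theta_i>1\}$, $l=k-|I|$, $V=\sum_{i\in I}(1+\xi_i^2)$ and $r^2=\|\zeta\|^2-2V$. By (12), $|I|\le V=O_P(w_k)$, and $r^2/l\to1$ in probability.

By Markov's inequality, the coordinates in $I$ contribute at most $2V$ to $\sum_i(g_i/\sqrt{\theta_i}-\xi_i)^2$ with $g$-probability at least $1/2$. For the other coordinates, integrate the density of $(g_i/\sqrt{\theta_i})_{i\notin I}$ over the ball of radius $r$ centred at $(\xi_i)_{i\notin I}$. Jensen's inequality gives
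$$q\ge\frac12\cdot\frac{\omega_lr^l}{(2\pi)^{l/2}}\cdot\prod_{i\notin I}\sqrt{\theta_i}\cdot\exp\Big(-\frac12\sum_{i\notin I}\theta_i\Big(\xi_i^2+\frac{r^2}l\Big)\Big).$$
The exponent is $O_P(w_k)$ by (12). Since $(r^2-l)^2/l=O_P(1+w_k^2/k)$, Stirling's formula gives
$$\log\frac{\omega_lr^l}{(2\pi)^{l/2}}=\frac l2\log\frac{er^2}l+O(\log k)=\frac{\|\zeta\|^2}2+O_P(w_k).$$
Finally, by Lemma 1 and $k!\ge(k/e)^k$,
$$\frac12\sum_{i\notin I}\log\theta_i\ge\frac12\log\det(W/\rho^2)-\frac U2\ge-L_k-\frac k2-O_P(w_k).$$
Together these prove (11).

*Step 5 [Lower bound on the error].* Since $m'\ge m/2$ eventually and $w_k=o(\gamma_k)$, (10) and (11) give
$$1-P_k(m)\le\Pr[\text{no }j\le n\text{ wins, and }X_k\le L_k-\log m+\gamma_k]+o(1).$$
Given $R$, the first event depends on at most $n$ coordinates of $\zeta$ in a suitable basis. Dropping these coordinates from $\|\zeta\|^2$ enlarges the second event and makes it independent of the first. By the central limit theorem, this changes its probability by $o(1)$.

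It remains to find the probability of the first event. The vector $h_R(v_j)$ is the orthogonal projection of $h_j$ onto the row span of $R\Sigma^{1/2}$. These rows are the first $k$ terms of an i.i.d. $\mathcal N(0,\Sigma)$ sequence, which is almost surely dense in $\ell_2$. Hence $h_R(v_j)\to h_j$, and the probability that no $j\le n$ wins tends to $1-Q(h)\le1-P_\infty+\eta$. Letting $\eta\to0$ proves (8), and with it the theorem. □

### 3.4 Proof of Theorem 3

*Step 1 [A lower bound for every linear map].* Let $A$ be any random linear map with $k$ rows. Take $n\ge k$ with $M_n\ge1$, and put $s=e(8mM_n)^{2/n}$. Draw $2m$ means independently from $\mathcal N(0,s\Sigma)$. The difference $v$ of two of them satisfies
$$\Pr[\|v\|<\Delta]\le e^{n/2}Ee^{-n\|v\|^2/(2\Delta^2)}=e^{n/2}\det\Big(I+\frac{2sn}{\Delta^2}\Sigma\Big)^{-1/2}\le\Big(\frac es\Big)^{n/2}M_n=\frac1{8m}.$$
In the second inequality we kept only the term of degree $n$ in the determinant. The expected number of means that have a neighbour closer than $\Delta$ is at most $m/2$. So with probability at least $1/2$, some $m$ of the means are $\Delta$-separated.

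Given $A$, and averaged over the means, $W^{-1/2}Ax$ has law $\mathcal N(0,(1+s)I_k)$. Apply (6) with $r^2=4(1+s)$. The best classifier for the $2m$ equiprobable classes has expected success probability at most
$$\beta=e^{-k/2}+\frac{(4e(1+s))^{k/2}}{2m}\le e^{-k/2}+\exp\Big(\frac kn(\log m+L_n)-\log m+O(k)\Big).\tag{13}$$
Some realisation therefore contains $m$ separated means and has success probability at most $2\beta$. On those $m$ classes alone, every classifier succeeds with probability at most $4\beta$. The same conclusion holds for maps with fewer than $k$ rows, since appending rows can only help the best classifier.

*Step 2 [Parts a) and b)].* Take $n=k_0-1$ and $k=\lfloor(\frac12-\epsilon)n\rfloor$. Then $L_n<\log m$ and $k=o(\log m)$, so $\beta\to0$ in (13). With Corollary 1 this proves a).

For b), we have $L_n\sim\frac{\alpha-1}2n\log n$. Take $n=bk_0$ with a fixed integer $b>1/\epsilon$, so that $L_n\sim b\log m$. With $k=\lfloor(1-\epsilon)k_0\rfloor$, the exponent in (13) is
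$$\big((1-\epsilon)(1+1/b)-1+o(1)\big)\log m\to-\infty.$$

*Step 3 [Part c)].* Here $k^*\sim2\sqrt{\log m/a}$, so by a) it suffices to construct a map with about half as many rows. Fix a small $\epsilon>0$ and put
$$n=\big\lceil(1+2\epsilon)\sqrt{\log m/a}\,\big\rceil,\quad t_*=e^{(1-\epsilon)an},\quad\tau=\Big(\frac\Delta{4t_*}\Big)^2,\quad S=(\Sigma+\tau I)^{-1/2}.$$
Let $A$ consist of $R$ and $R'S$, where $R$ and $R'$ are independent Gaussian matrices with $\lceil\epsilon n\rceil$ and $n$ rows. Let $k$ be the total number of rows, and put $d_j=\|Sv_j\|$.

If $d_j\le t\le t_*$, the identity $v_j=\Sigma S^2v_j+\tau S^2v_j$ shows that $v_j$ lies within $\sqrt\tau\,t\le\Delta/4$ of $t\mathcal E$. By Lemma 4 c),
$$\#\{j:d_j\le t\}\le\exp\big((\log t)^2/a+O(\log t)\big),\qquad2\le t\le t_*.\tag{14}$$
In particular, Lemma 6 applies to the competitors with $d_j\le n$.

Suppose $d_j>n$ and $|v_j|_A\le4\sqrt k$. By (1), $R'$ annihilates a point of $Sv_j+4\sqrt k\,S\mathcal E$. The set $S\mathcal E$ is the ellipsoid of $\Sigma'=\Sigma(\Sigma+\tau I)^{-1}$, and it lies in the unit ball. Also $Tr(\Sigma')=O(n)$, so $\sigma_n(\Sigma')\le Tr(\Sigma')^n/n!\le e^{O(n)}$. Lemma 3, applied to $\Sigma'$, gives for large $n$
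$$\Pr[|v_j|_A\le4\sqrt k]\le(C\sqrt n/d_j)^n.$$

We sum this over $j$. By (14), the competitors with $n<d_j\le t_*$ and $e^i<d_j\le e^{i+1}$ contribute at most
$$\exp\big(i^2/a-ni+\tfrac n2\log n+O(n)\big),\qquad\log n-1\le i\le(1-\epsilon)an.$$
The function $i^2/a-ni$ is convex, and at both ends of the range the exponent is at most $-\frac n2\log n+O(n)$. The sum over $i$ thus tends to zero. The competitors with $d_j>t_*$ contribute at most $m(C\sqrt n)^ne^{-(1-\epsilon)an^2}$, which also tends to zero by the choice of $n$.

By (2), with probability $1-o(1)$ no competitor with $d_j>n$ wins. The worst-case error of $A$ is therefore at most $P_\infty+o(1)<\delta$. Hence $k^\Sigma(m)\le(1+O(\epsilon))\sqrt{\log m/a}$ for large $m$, which proves c). □

## 4 Conclusions

For a fixed trace-class covariance, compressive FLD needs $o(\log m)$ projections for $m$ classes, and the tail traces of the covariance determine the number to first order. Below the threshold $M_k$ it attains the worst-case error of uncompressed FLD. The Gaussian projection adapts to the unknown spectrum within a factor of two of any projection designed for that spectrum.

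We have not included the error of estimating the means and the covariance. Two finer questions also remain open. The limiting profile is proved only when $\lambda_j=o(j^{-2})$. For equal priors our bounds locate the threshold in $\log m$ to within $O(k)$, which fixes the required dimension to first order but leaves the next term undetermined.
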